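\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\newcommand{\para}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\Mun}{M_{\cup}}
\newcommand{\Mmu}{M_{\cap}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\bfseries TriFree: Hiding Near-Duplicate Documents from\\
Clique Detection in RAG Knowledge Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CleanBase protects retrieval-augmented generation (RAG) by deleting the documents that lie in triangles of a pruned $k$-nearest-neighbor graph. The known ways around it use fewer malicious documents or make them less alike. We ask whether an attacker can instead use \emph{more} documents while keeping them arbitrarily alike, and how well it must know the detector's embedding to do so. With exact knowledge, the smallest group of three or more near-duplicates that escapes has exactly $2k$ members. If the attacker knows each cosine distance only up to a factor $\kappa$, such a group can be guaranteed to escape if and only if $\kappa<2k/(k-1)$. The cost has a second transition at $\kappa=2$. For fixed $\kappa<2$, polynomially many documents suffice against the mutual-neighbor graph, and quasi-polynomially many against the default graph. At $\kappa=2-\varepsilon$, both graphs require $k^{\Omega(1/\sqrt{\varepsilon+1/k})}$ documents in every dimension. We also give a small change to the detector that catches all of these groups.
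\end{abstract}

\section{Introduction}

A RAG system~\cite{lewis} answers a question by passing the $N$ most relevant documents of a knowledge database to a language model. An attacker who can write to the database can control the answer by planting several documents that carry the same payload~\cite{zou}. Such documents tend to resemble one another, and the CleanBase detector of Jin et al.~\cite{jin} uses this against them. It links each document to its $k$ nearest neighbors ($k$NN), drops the links whose similarity is at most a threshold $\tau$, and flags every document in a triangle.

Jin et al.\ identify two responses: inject fewer documents, or lower their mutual similarity. Both weaken the attack in their experiments. Later attacks on similarity filters make the second response much cheaper~\cite{jung,park,pathak}, but still rely on spreading the documents out. A large group of near-duplicates appears to be the case that the detector handles best.

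\para{Our work} A neighbor list has only $k$ places. In a larger group, the presence of an edge depends on the \emph{order} of the similarities, and arbitrarily small edits can change that order. This suggests the following question.

\begin{quote}
\emph{How many near-duplicates are needed to make their $k$NN graph triangle-free, when the detector's distances are known only up to a factor $\kappa$?}
\end{quote}

For $\kappa=1$ the answer is $2k$, by an elementary argument. For $\kappa>1$ the problem becomes geometric. The neighbors of each point must be far from one another, and a finite set must have this property at all of its points at once. Table~\ref{tab:main} shows the answer. Our contributions are the following.
\begin{itemize}
\item We give an attack, TriFree, that evades CleanBase with arbitrarily similar embeddings. At the default settings, a group of 3 to 19 near-duplicates is removed entirely, while a suitable group of 20 loses no member.
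\item We prove that $2k/(k-1)$ is exactly the uncertainty at which guaranteed evasion by near-duplicates becomes impossible, whatever the budget and the dimension.
\item We bound the budget below this threshold. For the mutual-neighbor graph, it is polynomial in $k$ exactly when $\kappa$ stays below $2$ by a constant.
\end{itemize}

\begin{table}[t]
\centering
\caption{Smallest group of at least three near-duplicates that is guaranteed to evade. The union rule is CleanBase's default. The mutual rule is the one analyzed in~\cite{jin}.}
\label{tab:main}
\small
\begin{tabular}{llll}
\toprule
Uncertainty & Lower bound (both rules) & Upper bound (mutual) & Upper bound (union)\\
\midrule
$1\le\kappa<k/(k-1)$ & $2k$ & $2k$ & $2k$\\
fixed $\kappa<3/2$ & $2k$ & $k^{O(1)}$ & $k^{O(1)}$\\
fixed $\kappa=2-\varepsilon<2$ & $k^{\Omega(1/\sqrt\varepsilon)}$ for $k\ge1/\varepsilon$ & $k^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ & quasi-polynomial\\
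$\kappa=2$ & $k^{\Omega(\sqrt k)}$ & $k^{O(k)}$ & $k^{O(k)}$\\
$2<\kappa<2k/(k-1)$ & $k^{\Omega(\sqrt k)}$ & finite & finite\\
$\kappa\ge 2k/(k-1)$ & $\infty$ & -- & --\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Similarity-Based Defenses and Adaptive Attacks}

The closest result is the false negative bound of Jin et al.~\cite[Theorem~2]{jin} for groups of $m$ malicious documents. It involves a parameter proportional to $k-m+2$, which is positive only for $m\le k+1$. We study what happens beyond that range.

CamoDocs~\cite{jung} and DiPoison~\cite{park} evade clustering defenses by dispersing the malicious embeddings, and DiPoison transfers empirically to unseen embedding models. Pathak and Sharma~\cite{pathak} evade ingestion filters by widening a cone of documents until it resembles a benign upload. Their tight cones are caught. Chen et al.~\cite{chen} shape the neighbor structure of injected documents to improve retrieval from a graph index. In contrast to the dispersion attacks, ours gives up no similarity, and we determine the exact limit of its transfer to an unknown embedding.

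\subsection{Nearest-Neighbor Graphs and Codes}

Every ordering of the pairs of a finite set is realized by Euclidean distances~\cite{bl05}; see~\cite{schibler} for realizing $k$NN graphs in a given dimension. The count $2k$ is close to folklore given this fact and the argument behind Mantel's theorem, but those tools say nothing about robustness. We borrow multiplicative perturbations from the stability model of Bilu and Linial~\cite{bl12}.

The ratio $2k/(k-1)$ comes from Rankin's simplex bound~\cite{rankin}. Alon~\cite{alon} used codes to build finite packings in which every ball has many neighbors. Our upper bounds for the union rule apply known objects: the generalized diamond lattice, the locally dense codes of Dumer, Micciancio and Sudan~\cite{dms}, and point--hyperplane codes~\cite{pz}. Hyperplanes play a similar role in list decoding~\cite{bkr}. The main new arguments are the converse in Theorem~\ref{thm:threshold}, the construction in Theorem~\ref{thm:upper}(a), and Theorem~\ref{thm:lower}. All three deal with a feature absent from packings and codes: each point has its own neighbor radius.

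\section{Problem Formulation}

We fix $k\ge3$. Each document lists the $k$ other documents of highest cosine similarity. Under the \emph{union rule}, two documents are adjacent if either lists the other. Under the \emph{mutual rule}, each must list the other. CleanBase removes the edges of similarity at most $\tau$ and flags the vertices of the remaining triangles.

Call a group of $m\ge3$ injected documents \emph{concentrated} if all similarities inside it exceed $\tau$ and no similarity between it and the rest of the database does. Here $\tau$ is the threshold used after injection. In other words, the threshold separates the group perfectly. If $m\le k+1$, a concentrated group is a clique and is flagged. If $m>k$, its members list only one another, and a member is flagged exactly when it lies in a triangle of the $k$NN graph \emph{of the group alone}. We therefore study that graph.

\subsection{Threat Model}

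\para{Attacker's goal} The attacker wants to inject a concentrated group with no flagged member. One flagged member would expose all the others to a single similarity query.

\para{Attacker's background knowledge} The attacker knows $k$ and has a surrogate embedding model. Within the group, and up to a common scale, the detector's cosine distances $1-\cos$ are between $1$ and $\kappa$ times those of the surrogate. The white-box setting is $\kappa=1$.

\para{Attacker's capability} The attacker may choose the surrogate embeddings freely. This assumption strengthens our lower bounds. For the attacks it is an idealization, which Proposition~\ref{prop:text} removes in a simple model of text.

\section{Our TriFree}

\subsection{Motivation}

Write $k^2$ distinct filler words in a $k\times k$ grid. Make $2k$ copies of a payload, and append a different row or column to each. A row and a column share one filler, whereas two rows, or two columns, share none. If similarity tracks word overlap, each row lists the $k$ columns and each column lists the $k$ rows. The graph is $K_{k,k}$, which has no triangle. This remains true however small a part of each document the fillers are.

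\subsection{Step I: Choosing a Template}

The attacker picks a finite Euclidean set $X$ whose $k$NN graph stays triangle-free when its squared distances are distorted by a factor up to $\kappa$. The grid tolerates only $\kappa<k/(k-1)$. Section~\ref{sec:theory} supplies more robust templates.

\subsection{Step II: Shrinking It Around the Payload}

Let $p$ be the unit embedding of the payload, and place $X$ in $p^\perp$. For small $\eta>0$, inject the vectors $x_\eta=(p+\eta x)/\|p+\eta x\|$ for $x\in X$. They satisfy
\begin{equation}\label{eq:shrink}
2(1-\langle x_\eta,y_\eta\rangle)=(1+o(1))\,\eta^2\|x-y\|^2\qquad(\eta\to0).
\end{equation}
The group thus has the shape of the template, while its internal similarities tend to $1$ and its similarities to any question tend to that of the payload.

\section{Theoretical Analysis}\label{sec:theory}

\para{Notations} We write $d(x,y)=\|x-y\|^2$ for the \emph{squared} Euclidean distance. For unit vectors this is twice the cosine distance. A \emph{list} $N(x)$ is any set of $k$ nearest points to $x$, excluding $x$. We write $r_j(x)$ for the $j$th smallest value of $d(x,y)$ over $y\ne x$.

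\subsection{Definitions}

\begin{definition}[\emph{Evasive Set}]
Let $X$ be a finite family of more than $k$ points in a Euclidean space. A \emph{$\kappa$-perturbation} multiplies each $d(x,y)$ by a factor $w_{xy}=w_{yx}\in[1,\kappa]$. We call $X$ \emph{$\kappa$-evasive} for a rule if its $k$NN graph under that rule is triangle-free for every $\kappa$-perturbation and every way of breaking ties.
\end{definition}

\begin{definition}[\emph{Evasion Cost}]
$\Mun(k,\kappa)$ and $\Mmu(k,\kappa)$ are the least sizes of a $\kappa$-evasive family, in any dimension, for the union and mutual rules. They are $\infty$ if no such family exists.
\end{definition}

The mutual graph is a subgraph of the union graph, so $\Mmu\le\Mun$. Evasiveness is an open condition (Lemma~\ref{lem:open}), so by~\eqref{eq:shrink} Step~II preserves it. Requiring the documents to be arbitrarily similar therefore changes neither cost.

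\subsection{Exact Thresholds}

\begin{theorem}[\emph{White-Box Cost}]\label{thm:white}
Consider $m>k$ points, with ties broken by a fixed order on pairs. If $m<2k$, every point lies in a triangle of the union graph, and the mutual graph contains a triangle. For every $m\ge2k$, there are $m$ points whose union graph is bipartite. Moreover,
\[
\Mmu(k,\kappa)=\Mun(k,\kappa)=2k\qquad\text{for }1\le\kappa<\frac{k}{k-1}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:white}.\end{proof}

\begin{theorem}[\emph{Limit of Guaranteed Evasion}]\label{thm:threshold}
Under either rule, a $\kappa$-evasive set exists if and only if
\[
\kappa<\frac{2k}{k-1}.
\]
Moreover, $\Mun(k,2)\le2\lceil2\sqrt k\,\rceil^{k-1}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:threshold}.\end{proof}

A perturbation need not come from an embedding. Requiring that it does moves the threshold by only $O(k^{-2})$.

\begin{proposition}[\emph{Euclidean Perturbations}]\label{prop:euclid}
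If $\kappa>2(k-1)/(k-2)$, every finite set of more than $k$ distinct points has a $\kappa$-perturbation that is itself a squared Euclidean distance and whose mutual graph contains a triangle.
\end{proposition}
\begin{proof}See Appendix~\ref{app:props}.\end{proof}

\subsection{Upper and Lower Bounds on the Evasion Cost}

\begin{theorem}[\emph{Upper Bounds}]\label{thm:upper}
Let $0<\varepsilon\le1$.
\begin{enumerate}
\item[(a)] $\Mmu(k,2-\varepsilon)\le4k^{2b}$, where $b=1+\lceil(8/\varepsilon)\ln(8/\varepsilon)\rceil$.
\item[(b)] $\log_2\Mun(k,2-\varepsilon)\le1+\bigl(1+\lceil a^{-1}\log_2k\rceil\bigr)^a$, where $a=\lceil\log_2(2/\varepsilon)\rceil$.
\item[(c)] $\Mun(k,\kappa)\le k^{O_\kappa(1)}$ for every fixed $\kappa<3/2$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{theorem}[\emph{Lower Bound}]\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $k\ge3$ and $0\le\varepsilon\le1$,
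\[
\Mun(k,2-\varepsilon)\ \ge\ \Mmu(k,2-\varepsilon)\ \ge\ k^{\,c/\sqrt{\varepsilon+1/k}}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\para{Remarks} By Theorems~\ref{thm:upper}(a) and~\ref{thm:lower}, a sequence $\Mmu(k,\kappa_k)$ is eventually bounded by a polynomial in $k$ if and only if $\limsup\kappa_k<2$. Theorem~\ref{thm:white} shows that detection is not monotone in the size of an attack. Under the union rule, the worst-case false negative rate on concentrated groups is $0$ for $3\le m<2k$ and $1$ for $m\ge2k$. Any guarantee based only on how well $\tau$ separates malicious pairs from the other pairs must therefore restrict $m$.

\section{Results at the Default Setting}

\para{Small templates} CleanBase uses $k=10$ and embeddings of dimension $768$. The three templates below fit in that dimension and are evasive for both rules, by Lemma~\ref{lem:cert}.
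\begin{center}
\begin{tabular}{lcc}
\toprule
Template & Documents & Tolerated uncertainty\\
\midrule
Rows and columns of a grid & $20$ & $\kappa<10/9$\\
Gewirtz graph & $56$ & $\kappa<4/3$\\
Cube $\{0,1\}^{10}$ & $1024$ & $\kappa<2$\\
\bottomrule
\end{tabular}
\end{center}
The Gewirtz graph is $10$-regular and triangle-free, and its adjacency matrix $A$ has least eigenvalue $-4$~\cite{bh}. Vectors with Gram matrix $I+A/4$ have $d=3/2$ on edges and $d=2$ on other pairs. No template of any size tolerates $\kappa=20/9$.

\para{Realization by text} Suppose an encoder sums token vectors. A template in $\mathbb Z_{\ge0}^J$ then describes documents: the point $x$ stands for $w$ copies of the payload followed by $x_j$ copies of filler token $j$, for each $j$. If the filler vectors are random, the attacker need not see them.

\begin{proposition}[\emph{Unknown Token Vectors}]\label{prop:text}
Let $X\subset\mathbb Z_{\ge0}^J$ be a $\kappa$-evasive set of $m$ distinct points, where $\kappa>1$, and put $t=\ln\kappa/(\kappa-1)$. Fix $p\in\mathbb R^D\setminus\{0\}$, and let $g_1,\dots,g_J$ be independent standard Gaussian vectors in $\mathbb R^D$. With probability at least
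\[
1-m^2e^{-(D-1)(t-1-\ln t)/2},
\]
the cosine $k$NN graph of $\{wp+\sum_jx_jg_j:x\in X\}$, under the same rule, is triangle-free for all sufficiently large $w$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:props}.\end{proof}

For the cube and $D=768$, letting $\kappa\uparrow2$ gives a failure probability below $2\cdot10^{-4}$. In this model it suffices to append each subset of ten filler words to a long enough payload.

\section{Discussion and Limitations}

\para{Repairing the detector} TriFree works because the third side of a triangle must also be a $k$NN edge. A detector can additionally flag $x$ whenever some $y,y'\in N(x)$ make all three similarities among $x,y,y'$ exceed $\tau$. This takes at most $\binom k2$ extra comparisons per document. It flags every member of every concentrated group, because the two nearest neighbors of a member belong to the group. We have not measured its false positive rate, and it does not address dispersion attacks.

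\para{Scope} We ran no experiments, and Proposition~\ref{prop:text} makes no claim about transformer encoders. We do not know what $\kappa$ is for real pairs of models. Our lower bounds concern complete evasion under every perturbation. An attacker who accepts some flagged documents, or some chance of failure, may need fewer documents.

\section{Conclusion and Future Work}

Near-duplicates can evade clique detection by filling one another's neighbor lists. This takes exactly $2k$ documents with full knowledge of the distances, and it can be guaranteed exactly when the uncertainty is below $2k/(k-1)$. We leave two quantitative gaps. For the mutual rule, the exponent of $k$ lies between orders $\varepsilon^{-1/2}$ and $\varepsilon^{-1}\log(2/\varepsilon)$. For the union rule with $3/2\le\kappa<2$, our upper bound is quasi-polynomial and our lower bound is polynomial.

\begin{thebibliography}{99}
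\small
\bibitem{alon} N. Alon. Packings with large minimum kissing numbers. \emph{Discrete Math.} 175, 1997.
\bibitem{bkr} E. Ben-Sasson, S. Kopparty, and J. Radhakrishnan. Subspace polynomials and limits to list decoding of Reed--Solomon codes. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem{bl05} Y. Bilu and N. Linial. Monotone maps, sphericity and bounded second eigenvalue. \emph{J. Combin. Theory Ser. B} 95, 2005.
\bibitem{bl12} Y. Bilu and N. Linial. Are stable instances easy? \emph{Combin. Probab. Comput.} 21, 2012.
\bibitem{bh} A. E. Brouwer and W. H. Haemers. The Gewirtz graph: an exercise in the theory of graph spectra. \emph{European J. Combin.} 14, 1993.
\bibitem{chen} Y. Chen, Y. Wang, and H. Zhang. Poisoning the neighborhood: A topology-aware topic-level attack on large-scale HNSW-based RAG systems. arXiv:2610.21464, 2026.
\bibitem{dms} I. Dumer, D. Micciancio, and M. Sudan. Hardness of approximating the minimum distance of a linear code. \emph{IEEE Trans. Inform. Theory} 49, 2003.
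\bibitem{gs} A. Garcia and H. Stichtenoth. A tower of Artin--Schreier extensions of function fields attaining the Drinfeld--Vladut bound. \emph{Invent. Math.} 121, 1995.
\bibitem{jin} W. Jin, X. Wang, W. Zou, J. Jia, and N. Gong. CleanBase: Detecting malicious documents in RAG knowledge databases. arXiv:2605.00460, 2026.
\bibitem{jung} J. Jung, H. Zheng, H. Jang, J. Song, B. Chen, and J. Lee. CamoDocs: A poisoning attack against retrieval-augmented language models using camouflaged documents. arXiv:2608.28389, 2026.
\bibitem{lewis} P. Lewis et al. Retrieval-augmented generation for knowledge-intensive NLP tasks. \emph{NeurIPS}, 2020.
\bibitem{park} J. Park, Y. Cho, B. Choi, and H. Kim. Divide and poison: Dispersed RAG poisoning evades similarity-based defenses. arXiv:2612.19745, 2026.
\bibitem{pathak} P. K. Pathak and T. K. Sharma. Coverage is not containment: A fundamental limit of admission-time defenses against coordinated poisoning of vector retrieval. arXiv:2608.16044, 2026.
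\bibitem{pz} O. Polverino and F. Zullo. Codes arising from incidence matrices of points and hyperplanes in $\mathrm{PG}(n,q)$. \emph{J. Combin. Theory Ser. A} 158, 2018.
\bibitem{rankin} R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. \emph{Proc. Glasgow Math. Assoc.} 2, 1955.
\bibitem{schibler} T. Schibler, S. Suri, and J. Xue. Embedding graphs as Euclidean kNN-graphs. arXiv:2504.06503, 2025.
\bibitem{serre} J.-P. Serre. Lettre \`a M. Tsfasman. \emph{Ast\'erisque} 198--200, 1991.
\bibitem{zou} W. Zou, R. Geng, B. Wang, and J. Jia. PoisonedRAG: Knowledge corruption attacks to retrieval-augmented generation of large language models. \emph{USENIX Security}, 2025.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

Throughout the appendices, ``within $r$'' and ``$r$ apart'' refer to the squared distance $d$.

\begin{lemma}\label{lem:open}
For a fixed size and dimension, the set of pairs $(X,\kappa)$ with $X$ $\kappa$-evasive is open.
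\end{lemma}
\begin{proof}
Let $(X_i,\kappa_i)\to(X,\kappa)$, where each term has multipliers and lists that produce a triangle. Along a subsequence, the lists are constant and the multipliers converge to values in $[1,\kappa]$. Being a valid list is a system of weak inequalities, so the lists remain valid in the limit.
\end{proof}

We may therefore assume that the points of an evasive family are distinct.

\begin{lemma}\label{lem:cert}
Suppose $x$ has at least $k$ other points within $R$. Under any $\kappa$-perturbation, every $y$ listed by $x$ has $d(x,y)\le\kappa R$.

In particular, suppose $X$ splits into two classes, points of the same class are at least $\beta$ apart, and every point has $k$ others within $\alpha$. Then $X$ is $\kappa$-evasive for both rules whenever $\kappa<\beta/\alpha$.
\end{lemma}
\begin{proof}
At least $k$ perturbed distances from $x$ are at most $\kappa R$, and a perturbation decreases no distance. In the second statement, no point lists a point of its own class, so the graph is bipartite.
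\end{proof}

\begin{lemma}[Simplex bound]\label{lem:simplex}
For any points $x,y_1,\dots,y_j$, we have $\sum_{i<i'}d(y_i,y_{i'})\le j\sum_id(x,y_i)$.
\end{lemma}
\begin{proof}
The right side minus the left side is $\|\sum_i(y_i-x)\|^2$.
\end{proof}

\begin{lemma}\label{lem:fork}
Let $X$ be $\kappa$-evasive for the mutual rule, where $\kappa>1$. Let $y\ne y'$ belong to an unperturbed list $N(x)$. Then one of them, say $y$, has $k-1$ points outside $\{x,y,y'\}$ within
\[
\max\{d(x,y),d(y,y')\}/\kappa .
\]
\end{lemma}
\begin{proof}
Let $T=\{x,y,y'\}$, and put $D_t=\max_{t'\in T}d(t,t')$ for $t\in T$. Multiply all distances by $\kappa$ except the three inside $T$. If every $t\in T$ had at most $k-2$ points $u\notin T$ with $\kappa d(t,u)\le D_t$, each would list the other two, and $T$ would be a mutual triangle. So some $t$ has $k-1$ such points. If $t=x$, these points are strictly closer to $x$ than one of $y,y'$. They then belong to $N(x)$, which gives $|N(x)|\ge k+1$. Hence $t\in\{y,y'\}$.
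\end{proof}

\section{Proof of Theorem~\ref{thm:white}}\label{app:white}

Let $k<m<2k$. In the union graph all degrees are at least $k>m/2$. The ends of any edge therefore have a common neighbor, and every vertex lies in a triangle.

For the mutual graph, order the pairs by distance, using the fixed order for ties. Sort the points by the position of the $k$th pair that contains them. If $x$ precedes $y$ and $y\in N(x)$, the pair $xy$ comes no later than the $k$th pair of $x$, and hence no later than that of $y$. So $xy$ is a mutual edge. Now let $x$ be the first point, and let $y$ be the first point of $N(x)$. Since $2k>m$, some $z$ lies in $N(x)\cap N(y)$. The points $x,y,z$ occur in this order, so they form a mutual triangle.

For $m\ge2k$, take a grid with $\lceil m/2\rceil$ rows and $\lfloor m/2\rfloor$ columns, and let $X$ consist of the indicator vectors of its rows and columns. A row and a column are $m-2$ apart. Two rows, or two columns, are at least $2\lfloor m/2\rfloor>m-2$ apart. By Lemma~\ref{lem:cert}, the graph is bipartite under every $\kappa$-perturbation with $\kappa<2\lfloor m/2\rfloor/(m-2)$. For $m=2k$ this ratio is $k/(k-1)$.\qed

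\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\para{Existence} We wrap a generalized diamond lattice around a torus. For an integer $\ell\ge2$, define two disjoint subsets of $(\mathbb R/\ell\mathbb Z)^k$:
\[
A=\Bigl\{z\in(\mathbb Z/\ell\mathbb Z)^k:\sum_j z_j=0\Bigr\},\qquad
B=\Bigl\{z-\tfrac1k\mathbf 1:\ z\in(\mathbb Z/\ell\mathbb Z)^k,\ \sum_j z_j=1\Bigr\}.
\]
Embed each coordinate as a planar circle of circumference $\ell$. Every point reaches $k$ points of the other class by the displacements $e_j-\frac1k\mathbf1$ or their negatives. Chords are no longer than arcs, so these points are within $(k-1)/k$.

Two points of the same class differ by a nonzero residue in at least two coordinates. They are therefore at least
\[
2(\ell/\pi)^2\sin^2(\pi/\ell)\ \ge\ 2\bigl(1-\pi^2/(3\ell^2)\bigr)
\]
apart. By Lemma~\ref{lem:cert}, these $2\ell^{k-1}$ points are evasive for
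$\kappa<\frac{2k}{k-1}\bigl(1-\frac{\pi^2}{3\ell^2}\bigr)$.
Large $\ell$ covers every $\kappa<2k/(k-1)$, and $\ell=\lceil2\sqrt k\,\rceil$ covers $\kappa=2$.

\para{Impossibility} Suppose $X$ is $\kappa$-evasive for the mutual rule with $\kappa\ge2k/(k-1)$. By Lemma~\ref{lem:open}, we may assume that the inequality is strict. Choose $x$ to minimize $(r_k(x),r_{k-1}(x))$ lexicographically, and scale so that this pair is $(1,a)$. Fix a list $N(x)$, and call its $k-1$ closest points \emph{inner}.

For two points of $N(x)$, name them $y,y'$ as in Lemma~\ref{lem:fork} and put $w=\max\{d(x,y),d(y,y')\}/\kappa$. Counting $x$ together with the $k-1$ points from that lemma gives
\[
r_{k-1}(y)\le w,\qquad r_k(y)\le\max\{w,d(x,y)\}.
\]
Since $d(x,y)\le1$, the choice of $x$ implies:
\begin{enumerate}
\item[(i)] $w\ge a$;
\item[(ii)] $w\ge1$ if $d(x,y)<1$.
\end{enumerate}
For two inner points we get $w\ge1$, by (i) if $a=1$ and by (ii) if $a<1$. As $d(x,y)\le1<\kappa$, inner points are at least $\kappa$ apart.

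There are at least two inner points, and both are within $a$ of $x$, so $\kappa\le4a$. Thus $\kappa a\ge\kappa^2/4>1$. Now (i) shows that any two points of $N(x)$ are at least $\kappa a$ apart. Lemma~\ref{lem:simplex} gives
\[
\kappa\binom{k-1}2+\kappa a(k-1)\ \le\ k\bigl((k-1)a+1\bigr).
\]
Since $\kappa(k-1)>2k$, we obtain $k-2+2a<(k-1)a+1$. This says $(k-3)(1-a)<0$, which contradicts $k\ge3$ and $a\le1$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\para{Part (a)} In a $k$-ary tree with orthogonal edges, every node except the leaves has $k$ well-separated neighbors. To deal with the leaves, we let the edges lengthen slowly with depth and place each leaf near the root of another tree. The leaf then has $k$ nearby points close to that root, but their own radii are too small to list it back.

Put $\eta=\varepsilon/8$, $\theta=1-\eta$, and $s_i=\theta^{b-i}$ for $0\le i\le b$. Then $s_b=1$ and $s_1\le\eta$. For $\sigma\in\{0,1\}$, take a vector $e_{\sigma,w}$ for each nonempty word $w$ over $[k]$ of length at most $b$, and a vector $u_{\sigma,z}$ for each $z\in[k]^b$. Let all these vectors be orthonormal, and put
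\[
P_\sigma(w)=\sum_{i=1}^{|w|}s_i\,e_{\sigma,w_1\cdots w_i}.
\]
For words of length $b$, the squared norm of this vector is $\Lambda=\sum_{i=1}^bs_i^2\le1/(\eta(2-\eta))$. Since $\eta\le1/8$, we have $\Lambda+2\le1/\eta$.

There is one tree for each pair $(\sigma,z)$ with $z\in[k]^b$. Its points at level $i\in\{0,\dots,b\}$ are
\[
x(\sigma,z,w)=P_\sigma(w)+(1-s_i)P_{1-\sigma}(z)+s_i\,u_{\sigma,z},\qquad w\in[k]^i.
\]
The $2k^b$ trees have at most $4k^{2b}$ points in total. Put $\gamma=(1+\eta)/\theta^2$.

\emph{A point at level $i$ has $k$ others within $\gamma s_i^2$.} For $i<b$, its distance to each child is
\[
s_{i+1}^2+(s_{i+1}-s_i)^2(\Lambda+1)=s_{i+1}^2\bigl(1+\eta^2(\Lambda+1)\bigr)\le\gamma s_i^2 .
\]
A leaf is $x(\sigma,z,w)=P_\sigma(w)+u_{\sigma,z}$. Its distance to each of the $k$ level-one points of the tree $(1-\sigma,w)$ is $1+s_1^2(\Lambda+2)\le1+\eta\le\gamma$.

\emph{Two points at levels $i\le j$ that are not parent and child are at least $2s_i^2$ apart.} If they lie in different trees, the $u$-coordinates contribute $s_i^2+s_j^2$. If they lie in one tree, consider the coordinates $e_{\sigma,\cdot}$. These contribute at least $s_i^2+s_j^2$ when neither word is a prefix of the other, and at least $s_{i+1}^2+s_{i+2}^2$ otherwise.

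Finally, $\gamma\le(1-\eta)^{-3}\le1/(1-3\eta)$, so $\kappa=2-8\eta$ satisfies $\kappa\gamma<2$. By Lemma~\ref{lem:cert}, the ends of a mutual edge between levels $i\le j$ are within $\kappa\gamma s_i^2<2s_i^2$. They must be parent and child. The mutual graph is therefore a forest under every $\kappa$-perturbation.

\para{Part (b)} Let $q=2^a\ge2/\varepsilon$ and $n=\lceil a^{-1}\log_2k\rceil$, and write $\pi_j=(q^{j+1}-1)/(q-1)$. The projective space $\mathbb P^n(\mathbb F_q)$ has $\pi_n>k$ points and equally many hyperplanes. Let $A$ and $B$ consist of the mod-$2$ sums of an even and an odd number of hyperplane indicators, respectively. Regard them as real $0/1$ vectors, so that $d$ is Hamming distance. A hyperplane has $\pi_{n-1}$ points, an odd number, so $A\cap B=\emptyset$. Every vector in $A\cup B$ has $\pi_n$ others within $\pi_{n-1}<q^n/(q-1)$.

The indicator of the hyperplane $L=0$ is $1+L^{q-1}$. So the mod-$2$ difference of two vectors in one class is given by a nonzero homogeneous polynomial of degree $q-1$. By Serre's bound~\cite{serre}, a nonzero homogeneous polynomial of degree $e\le q+1$ has at most $eq^{n-1}+\pi_{n-2}$ zeros in $\mathbb P^n(\mathbb F_q)$. The two vectors are therefore at least
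\[
\pi_n-(q-1)q^{n-1}-\pi_{n-2}=2q^{n-1}
\]
apart. Since $2q^{n-1}/\pi_{n-1}>2-2/q\ge2-\varepsilon$, Lemma~\ref{lem:cert} applies.

To count the vectors, write $L^{q-1}=\prod_{i=0}^{a-1}L^{2^i}$. The $i$th factor lies in the span of the $2^i$th powers of the $n+1$ variables. After fixing a representative of each point, the indicators therefore span a space of dimension at most $1+(n+1)^a$ over $\mathbb F_q$. Their rank over $\mathbb F_2$ is the same.

\para{Part (c)} We follow the averaging argument of~\cite{dms}. For each square prime power $q$, there are curves over $\mathbb F_q$ with $N_i\to\infty$ rational points and genera $g_i$ such that $N_{i+1}\le\sqrt q\,N_i$ and $g_i/N_i\to1/(\sqrt q-1)$~\cite{gs}. For $1\le h\le N$, Goppa's construction on a curve with $N$ rational points and genus $g$ gives a linear code of length $N$, distance at least $h$ and codimension at most $h+g$.

Fix $\vartheta$ with $\kappa-1<\vartheta<1/2$, and then fix a large square $q$. Put $w=\lceil q^{-\vartheta}N\rceil$ and $h=\lfloor\kappa w\rfloor+1$. For large $N$ in the sequence, we have $g\le2q^{\vartheta-1/2}w$, and the number of words of weight $w$ is $\binom Nw(q-1)^w\ge(q^{1+\vartheta}/4)^w$. Some coset $B$ of the code $A$ therefore contains at least
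\[
q^{-1}\Bigl(\tfrac14\,q^{\,1+\vartheta-\kappa-2q^{\vartheta-1/2}}\Bigr)^w\ \ge\ 2^w/q
\]
words of weight $w$, by the choice of $q$. We have $B\ne A$ because $0<w<h$.

Every word of $A\cup B$ thus has at least $2^w/q$ others at Hamming distance $w$, and words of one class are at distance more than $\kappa w$. Replacing the symbols by orthonormal vectors makes $d$ twice the Hamming distance. We can arrange $2^w/q\ge k$ with $N=O_\kappa(\log k)$. Lemma~\ref{lem:cert} then gives an evasive set of size at most $2q^N=k^{O_\kappa(1)}$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The proof is a drift argument. Neighbors of similar radius lie in nearly orthogonal directions, so a step to a random neighbor moves away from every nearby point. This lowers a kernel density unless there are very many distant points. Neighbors of smaller radius can be aligned, and we account for them by including the radius in the potential.

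Let $\kappa=2-\varepsilon$ and $s=\sqrt{\varepsilon+1/k}$. Let $X$ be $\kappa$-evasive for the mutual rule, with $|X|=m$. Since $m>k$, taking $c\le s_0$ settles all cases with $s\ge s_0$, for any absolute constant $s_0>0$. We may therefore assume that $s$ is small, so that $\kappa\ge3/2$ and $k\ge s^{-2}$ is large. Put
\[
n=\lfloor k/3\rfloor\ge k/4\ge1/(4s^2),\qquad \lambda=(\ln n)/12\ge1 .
\]
It suffices to prove $\ln m=\Omega(\lambda/s)$.

\para{Step 1: choosing a point} Write $\rho(y)=r_{k-1}(y)$, and scale so that $\min_y\rho(y)=1$. Define
\[
h(y)=\sum_{z\in X}e^{-\lambda\|y-z\|}\in[1,m]\qquad(y\in X).
\]
Let $x\in X$ minimize $h(x)e^{\lambda\rho(x)/s}$, and write $\rho=\rho(x)$. Comparison with a point of radius $1$ gives $m\ge e^{\lambda(\rho-1)/s}$. We are done if $\rho\ge3/2$, so assume $\rho<3/2$.

\para{Step 2: selecting neighbors} Let $y\ne y'$ be among the $k-1$ nearest points to $x$. Both are within $\rho<\kappa$ of $x$, and all radii are at least $1$. Lemma~\ref{lem:fork} therefore gives
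\begin{equation}\label{eq:sep}
d(y,y')\ge\kappa\min\{\rho(y),\rho(y')\}.
\end{equation}
Fewer than $n$ of these points have $\rho(y)>\rho+12s^2$. Otherwise, Lemma~\ref{lem:simplex} and~\eqref{eq:sep}, applied to $n$ of them, would give
\[
\rho+12s^2<\frac{\rho}{(1-\varepsilon/2)(1-1/n)}\le\frac{\rho}{1-4s^2}\le\rho(1+8s^2)\le\rho+12s^2 .
\]
Also, by~\eqref{eq:sep}, at most one of them has $d(x,y)<1/4$. So we can choose a set $Y$ of $n$ of them for which $v_y=y-x$ and $\beta_y=\rho+12s^2-\rho(y)$ satisfy
\[
1/4\le\|v_y\|^2\le\rho<3/2,\qquad\beta_y\ge0 .
\]
For distinct $y,y'\in Y$, inequality~\eqref{eq:sep} and the bound $\varepsilon\rho/2\le6\kappa s^2$ give
\begin{equation}\label{eq:inner}
\langle v_y,v_{y'}\rangle\le\rho-\frac\kappa2\bigl(\rho+12s^2-\max\{\beta_y,\beta_{y'}\}\bigr)\le\beta_y+\beta_{y'} .
\end{equation}

\para{Step 3: bounding the drift in one direction} Fix a unit vector $e$. For $y\in Y$, put
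\[
a_y=\max\{\langle v_y,e\rangle,0\},\qquad\sigma_y=2a_y-\beta_y/s .
\]
We claim that the $j$th largest $\sigma_y$ is at most $2s+3/\sqrt j$. We may assume that it is positive. Then $a_y=\langle v_y,e\rangle$ for the top $j$ points. Let $\bar v$ and $\bar\beta$ be the averages over these points. By~\eqref{eq:inner}, $\|\bar v\|^2\le3/(2j)+2\bar\beta$. So the average of their $\sigma_y$ is at most
\[
\sqrt{6/j}+2\sqrt{2\bar\beta}-\bar\beta/s\ \le\ 3/\sqrt j+2s,
\]
by the AM--GM inequality. This proves the claim.

Put $\mu=3\lambda$, so that $\mu e^\mu\le e^{2\mu}=\sqrt n$. For $j\ge\mu^2$ we have $e^{\mu/\sqrt j}\le1+2\mu/\sqrt j$. There are fewer than $\mu^2$ other indices, and each has $e^{\mu/\sqrt j}\le e^\mu$. Hence
\[
\frac1n\sum_{j=1}^ne^{\mu/\sqrt j}\le1+\frac{4\mu}{\sqrt n}+\frac{\mu^2e^\mu}{n}\le1+\frac{5\mu}{\sqrt n}\le e^{30\lambda s}.
\]
Together with the claim, this gives
\begin{equation}\label{eq:mgf}
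\frac1n\sum_{y\in Y}e^{\lambda\sigma_y}\le e^{32\lambda s}.
\end{equation}

\para{Step 4: comparing densities} Put $H=1/(360s)$, which is large. Consider $z\in X$ with $r=\|x-z\|\le H-2$, and write $z-x=re$ for a unit vector $e$. For $y\in Y$, we have $\|y-z\|\le H$ and
\[
\|y-z\|^2-(r-a_y)^2\ \ge\ \|v_y\|^2-a_y^2\ \ge\ 0 .
\]
In particular, $\|y-z\|+|r-a_y|\le2H$. Since $a_y\le2H$ and $\|v_y\|^2\ge1/4$, it follows that
\[
\|y-z\|\ \ge\ r-a_y+\frac{\|v_y\|^2-a_y^2}{2H}\ \ge\ r-2a_y+45s .
\]
By~\eqref{eq:mgf},
\[
\frac1n\sum_{y\in Y}e^{-\lambda\|y-z\|-\lambda\beta_y/s}\le e^{-13\lambda s}\,e^{-\lambda\|x-z\|}.
\]
For any other $z\in X$, the left side is at most $e^{-\lambda(H-4)}$. Summing over all $z$ gives
\[
\frac1n\sum_{y\in Y}h(y)e^{-\lambda\beta_y/s}\le e^{-13\lambda s}h(x)+m\,e^{-\lambda(H-4)}.
\]
By the choice of $x$, every $y\in Y$ satisfies
\[
h(y)e^{-\lambda\beta_y/s}=h(y)e^{\lambda(\rho(y)-\rho)/s}e^{-12\lambda s}\ge e^{-12\lambda s}h(x).
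\]
Using $h(x)\ge1$, $\lambda\ge1$ and the smallness of $s$, we conclude that
\[
m\ \ge\ (e^{\lambda s}-1)\,e^{\lambda(H-4-13s)}\ \ge\ e^{\lambda(H-4-13s-\ln(1/s))}\ \ge\ e^{\lambda/(720s)} .
\]
This proves the theorem.\qed

\section{Proofs of Propositions~\ref{prop:euclid} and~\ref{prop:text}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:euclid}]
Let $\Delta$ be the minimum, over all triples of points, of the largest of the three values of $d$. Call a triple attaining $\Delta$ \emph{obtuse} if its other two values sum to less than $\Delta$. Choose a triple $T$ attaining $\Delta$, and make it obtuse if possible.

The function $g(u)=\min_{t\in T}\|u-t\|$ is $1$-Lipschitz and vanishes on $T$. So the map $u\mapsto(u,\sqrt{\kappa-1}\,g(u))$ defines a Euclidean $\kappa$-perturbation $d'$ that agrees with $d$ on $T$. Let $t\in T$ and $u\notin T$ satisfy $d'(t,u)\le\Delta$, and let $t'$ be a point of $T$ nearest to $u$. Then
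\[
d(t,u)+(\kappa-1)\,d(u,t')\le\Delta .
\]

Suppose $t'\ne t$. Since $\kappa>2$, we have $d(t,u)+d(u,t')<\Delta$. Minimality forces $d(t,t')=\Delta$, so $\{t,t',u\}$ is obtuse. Hence $T$ is obtuse too, and $tt'$ is its unique longest side. Its third point $t''$ and the point $u$ both lie in the open ball with diameter $tt'$. All three values of $d$ on $\{t,t'',u\}$ are then below $\Delta$, a contradiction.

So $t'=t$ and $d(t,u)\le\Delta/\kappa$. For a fixed $t$, any two such points $u$ are at least $\Delta$ apart, by minimality. If there were $k-1$ of them, Lemma~\ref{lem:simplex} would give $\binom{k-1}2\Delta\le(k-1)^2\Delta/\kappa$, contrary to the assumption on $\kappa$. So there are at most $k-2$, and under $d'$ each point of $T$ lists the other two.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:text}]
Let $\Pi$ be the projection onto $p^\perp$. As $w\to\infty$, the cosine distance between the vectors for $x$ and $y$, multiplied by $2w^2\|p\|^2$, tends to $\|\Pi\sum_j(x_j-y_j)g_j\|^2$. This limit equals $d(x,y)Z_{xy}$, where $Z_{xy}$ is chi-squared with $D-1$ degrees of freedom.

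Let $I(u)=u-1-\ln u$. The choice of $t$ gives $t<1<\kappa t$ and $I(t)=I(\kappa t)$. By the Chernoff bound, $Z_{xy}/(D-1)$ lies outside $(t,\kappa t)$ with probability at most $2e^{-(D-1)I(t)/2}$. Take a union bound over the $\binom m2$ pairs. If all the ratios lie in this open interval, then for all large $w$ the cosine distances are a constant multiple of a $\kappa$-perturbation of $d$. Their $k$NN graph is therefore triangle-free.
\end{proof}

\end{document}
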